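\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{problem}{\bf Problem}[section]
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}
\title{Global bearing-only stabilization of a leaderless formation without collisions between neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we remove the usual assumption of bearing-only formation control that neighboring agents never collide. We treat leaderless formations of single-integrator point agents with aligned frames, on any connected undirected graph and in any dimension $d\ge2$. We propose a bounded, memoryless, communication-free switching law, designed off-line from the target. It confines the velocity of each agent to its own cone and resolves the remaining conflicts by a right-of-way rule. From every initial configuration with distinct neighbors, each pair of neighbors keeps at least a fixed fraction of its initial distance. With the disturbance bound set to zero, the agents converge exponentially to a stationary formation with the desired bearings, and from almost every initial configuration no two agents collide at all. Under disturbances with a known positive bound, neighbors keep the same separation and the desired bearings are attained in finite time, while the formation expands linearly. In addition, we show that no bearing-only controller with locally bounded inputs is safe without a disturbance bound, and that every memoryless time-invariant law that is safe under disturbances must expand the formation.
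\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{eams} of ground, aerial and underwater vehicles often have to arrange themselves in a prescribed shape using on-board sensors alone. Formation control studies this task and classifies its solutions by what each agent can measure \cite{Oh}. One of the weakest useful measurements is the bearing, the unit vector pointing to a neighbor, which a single camera provides. Zhao and Zelazo \cite{ZZ} characterized the shapes that are determined by their bearings, and gave a bearing-only law that stabilizes a leaderless rigid formation almost globally.

A bearing does not tell how near a neighbor is, and it ceases to exist when two neighbors meet. The stability theorem of \cite{ZZ} is therefore valid only until a collision occurs, and \cite{ZZ} shows that its law cannot exclude one. Later works usually assume that neighbors stay apart, or deduce this from a condition on the initial state \cite{ZLD,Nguyen,Cheng}. Song et al.\ \cite{Song} recently pointed out that the global stability claims of this literature are conditional on that assumption. Our starting point is the work of Trinh et al.\ \cite{Trinh}, who reject disturbances of unknown bound in a leaderless formation by adaptive sliding-mode control. Their laws have no effect on the part of the disturbance that rescales the formation. Their results accordingly restrict this part or the scale itself, and they either assume a positive separation or derive it for small initial errors.

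Collision avoidance is better understood with richer sensing. Tron et al.\ \cite{Tron} extend a bearing-only gradient law with auxiliary distance measurements and an avoidance mechanism. Mehdifar et al.\ \cite{Mehdifar} keep neighbors apart almost globally on directed triangulated planar graphs, using bearings and ratios of distances. Bautista Villar et al.\ \cite{Bautista} do so from every initial configuration on planar trees, using relative positions and communication. To our knowledge, no earlier distributed law uses bearings alone and guarantees both convergence and separation of neighbors from every initial configuration on a general graph, even without disturbances.

This paper gives such a law. The main idea is to use the free scale of a leaderless formation as a resource. Each agent may move only inside a narrow cone around its own target position vector. Any two of these cones are separated by a hyperplane, so two agents that are on the correct sides of it can never meet. The restriction does not obstruct convergence, because expansion along the target never increases the usual bearing potential. Neighbors that start on the wrong sides are exchanged by a right-of-way rule. The results are as follows.
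\begin{itemize}
\item Neighbors always keep an explicit fraction of their initial distance (Theorem~\ref{thm:safe}). This remains true under arbitrary asynchronous sampling.
\item Without disturbances, the agents converge exponentially to a stationary configuration with the desired bearings (Theorem~\ref{thm:nominal}). Non-neighbors can then collide only from a null set of initial configurations (Theorem~\ref{thm:null}). All pairs are protected, from every start with distinct agents, if agents also detect and track those that come near (Corollary~\ref{cor:range}).
\item Under disturbances with a known bound, the desired bearings are attained in finite time, and the formation then expands at a rate proportional to the bound (Theorem~\ref{thm:robust}).
\item The known bound cannot be dispensed with by any bearing-only controller with locally bounded inputs. Among memoryless time-invariant laws, neither the expansion nor the lack of Lipschitz continuity can be avoided (Theorems~\ref{thm:limits} and~\ref{thm:smooth}).
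\end{itemize}
The agents are points with aligned frames and exact measurements, the parameters are computed off-line from the whole target, and the switching is understood in the sense of Carath\'eodory. The constants are conservative. The separation factor is exponentially small in a degree parameter of the graph, and the gains used against disturbances are exponential in the number of priority levels.

Several ingredients are known. The potential and its gradient are taken from \cite{ZLD}, see also \cite{Tron}. Projecting a gradient onto admissible directions of motion appears in \cite{ZDSB}, and normalized gradients in \cite{Cortes}. Priorities \cite{Erdmann} and forbidden velocity cones \cite{Fiorini} are classical in motion planning with known positions. Our ordered choice of headings is in the spirit of patchy feedback \cite{Ancona}.

Section~\ref{sec:2} collects the background and states the problems. Section~\ref{sec:3} presents the law and proves separation and disturbance-free convergence. Section~\ref{sec:4} treats disturbance rejection and its limits. Section~\ref{sec:5} gives two examples, and Section~\ref{sec:6} concludes.

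\section{Problem formulation}
\label{sec:2}
\subsection{Bearing rigidity and convex cones}
Let $\mc G=(\mc V,\mc E)$ be a connected undirected graph on $\mc V=\{1,\dots,n\}$, $n\ge2$, with neighbor sets $\mc N_i$. A configuration is a stacked vector $p\in\R^{dn}$ of points $p_i\in\R^d$, $d\ge 2$. We write $z_{ij}=p_j-p_i$ and, if $z_{ij}\ne0$, $g_{ij}=z_{ij}/\|z_{ij}\|$. All norms are Euclidean.

The target $p^*$ has pairwise distinct points, and starred symbols refer to it. Let $P^*_{ij}=I_d-g^*_{ij}g_{ij}^{*\top}$. The target is \emph{infinitesimally bearing rigid} if the only solutions of $P^*_{ij}z_{ij}=0$, $(i,j)\in\mc E$, are $p_i=o+sp_i^*$ with $o\in\R^d$ and $s\in\R$ \cite{ZZ}. In that case, a configuration with $g_{ij}=g^*_{ij}$ on all edges is a translated and positively scaled copy of $p^*$. This is our only use of rigidity.

For a unit vector $w$ and $0<\phi<\pi/2$, consider the closed convex cone
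\[
K(w,\phi)=\{x\in\R^d:\ w^\top x\ge\|x\|\cos\phi\}.
\]
It contains the ball of radius $a\sin\phi$ about $aw$, for every $a\ge0$.

\begin{lemma}\label{lem:cone}
Let $K=K(w,\phi)$ and $D(z)=\dist(-z,K)$.
\begin{itemize}
\item[i.] $D(z)\le\|z\|$. If $\angle(-z,w)\ge\phi+\psi$ with $0<\psi\le\pi/2$, then $D(z)\ge\|z\|\sin\psi$.
\item[ii.] If $z(t)$ is absolutely continuous and $\dot z\in K$ almost everywhere (a.e.), then $D(z(t))$ is non-decreasing.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
i. The first claim holds as $0\in K$. Every nonzero $x\in K$ makes an angle of at least $\psi$ with $-z$. Thus $\|z+x\|^2\ge\|z\|^2+\|x\|^2-2\|x\|\|z\|\cos\psi\ge\|z\|^2\sin^2\psi$.

ii. For $t\ge t_0$ we have $x=z(t)-z(t_0)\in K$, and so $K+x\subseteq K$. Hence $D(z(t))=\dist(-z(t_0),K+x)\ge D(z(t_0))$.
\end{IEEEproof}

We also use two classical results. By Moreau's decomposition \cite{Moreau}, if $x$ is the nearest point to $f$ in a closed convex cone $K$ and $y=f-x$, then $x^\top y=0$ and $y^\top q\le0$ for all $q\in K$. By Hoffman's bound \cite{Hoffman}, for any matrices $A,B$ there is $H>0$ such that the distance from any $p$ to $\{q:Aq=0,\ Bq\ge0\}$ is at most $H(\|Ap\|^2+\|(Bp)_-\|^2)^{1/2}$, where $(\cdot)_-$ is the entrywise negative part.

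\subsection{Problem formulation}
The agents have aligned coordinate frames and obey
\begin{equation}\label{eq:model}
\dot p_i=u_i+\delta_i,\qquad \|\delta_i(t)\|\le\beta,
\end{equation}
where the disturbances $\delta_i$ are measurable and $\beta\ge0$ is known. An additional disturbance common to all agents changes no relative position and is left out.

Let $\mc W\supseteq\mc E$ be the set of \emph{watched} pairs, whose two agents measure each other's bearing. The basic case is $\mc W=\mc E$, and larger sets are needed only in Corollary~\ref{cor:range}. Nothing else is measured, and there is no communication. Define
\begin{align*}
\mc X&=\{p:\ z_{ij}\neq0\ \ \forall(i,j)\in\mc W\},\\
S&=\max_{(i,j)\in\mc W}\|z_{ij}\|,\qquad S_0=S(p(0)).
\end{align*}

\begin{problem}\label{prob:1}
For $\beta=0$, find a bearing-only law under which, from every $p(0)\in\mc X$, the watched distances stay bounded away from zero and $p(t)$ converges to a configuration with the desired bearings.
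\end{problem}

\begin{problem}\label{prob:2}
For $\beta>0$, find a bearing-only law under which, from every $p(0)\in\mc X$ and for every disturbance, the watched distances stay bounded away from zero and the desired bearings hold after a finite time.
\end{problem}

\section{Bearing-only formation control with collision avoidance}
\label{sec:3}
In this section, we introduce one law for both problems. We then prove the separation bound for every $\beta\ge0$, solve Problem~\ref{prob:1}, and turn to agents that are not neighbors.

\subsection{Proposed control law}
\emph{Cones.} Translate $p^*$ so that all $p_i^*$ are nonzero and the directions $v_i=p_i^*/\|p_i^*\|$ are pairwise distinct. It suffices that the origin lie on no line through two target points, which is possible as $d\ge2$. Set
\[
\theta=\tfrac14\min_{i\ne j}\angle(v_i,v_j),\qquad \sigma=\sin\theta\,\min_i\|p_i^*\|.
\]
The cone of agent $i$ is $\mc C_i=K(v_i,\theta)$, and $\Pi_i$ is the nearest-point projection onto it. The cone $\mc C_i$ contains the ball of radius $\sigma$ about $p_i^*$. For $i\ne j$, let
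\[
\nu_{ij}=\frac{v_j-v_i}{\|v_j-v_i\|},\qquad h_{ij}=\nu_{ij}^\top z_{ij}=h_{ji}.
\]
Since $\angle(\nu_{ij},v_j)=\frac\pi2-\frac12\angle(v_i,v_j)\le\frac\pi2-2\theta$ and $\nu_{ji}=-\nu_{ij}$, we have
\begin{equation}\label{eq:sep}
\nu_{ij}^\top(x-y)\ge(\|x\|+\|y\|)\sin\theta,\quad x\in\mc C_j,\ y\in\mc C_i.
\end{equation}
In particular, $\nu_{ij}^\top g_{ij}^*>0$. A watched pair is \emph{in conflict} if $\nu_{ij}^\top g_{ij}<0$, and \emph{clear} otherwise. Both of its agents can evaluate this test.

\emph{Ranks.} Assign positive integer ranks $\rho_i$ that differ on every watched pair. In such a pair, the agent of lower rank is a \emph{junior} of the other, which is its \emph{senior}. Let the integer $\Delta\ge1$ bound the number of juniors of any agent.

\emph{Headings.} Let $\alpha=\theta/(5\Delta)$. For agent $j$, take unit vectors $w_{j0},\dots,w_{j\Delta}$ placed in order, at angular steps of $5\alpha$, on a great-circle arc of length $\theta$ centered at $v_j$. The cones $K(w_{jl},2\alpha)$ lie in $\mc C_j$ and meet each other only at the origin. A junior $i$ of $j$ \emph{blocks} the index $l$ if $g_{ji}\in K(w_{jl},2\alpha)$, that is, if
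\[
b_{ijl}\triangleq w_{jl}^\top z_{ij}+\|z_{ij}\|\cos2\alpha\le0 .
\]
Each junior blocks at most one index, so there is a smallest unblocked index $l_j$. A blocking junior has $g_{ji}\in\mc C_j$, so by \eqref{eq:sep} it is in conflict with $j$. In other words, \emph{clear juniors never block}.

\emph{Gains.} Fix any $k>0$. Let $k_j=0$ if $j$ is in conflict with one of its seniors, and $k_j=k$ otherwise. Put $\varepsilon=2\sigma/\|p^*\|^2$ and
\[
L_1=2+\frac3\sigma\max_i\|p_i^*\|,\qquad L_{\rho+1}=\frac{L_\rho+2}{\sin\alpha}.
\]
From its bearings, agent $j$ computes
\begin{align*}
f_j&=\sum_{i\in\mc N_j}(g_{ji}-g_{ji}^*),\qquad
a_j=\sum_{i\in\mc N_j}\|z_{ji}^*\|(1-g_{ji}^\top g_{ji}^*),\\
\xi_j&=\Pi_j(f_j)+\varepsilon a_jv_j .
\end{align*}
Agent $j$ is \emph{passing} if it is in conflict with one of its juniors, and \emph{forming} otherwise. The proposed law is
\begin{subequations}\label{eq:law}
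\begin{align}
u_j&=(k_j+\beta L_{\rho_j})\,w_{jl_j}&&\text{if passing},\label{eq:pass}\\
u_j&\in k_j\xi_j+\beta\Big(\frac{3p_j^*}{\sigma}+2\Sgn f_j\Big)&&\text{if forming},\label{eq:form}
\end{align}
\end{subequations}
where $\Sgn f=\{f/\|f\|\}$ for $f\ne0$, and $\Sgn0$ is the closed unit ball.

For $\beta=0$ the rule is simple. An agent in conflict with a senior waits. An agent in conflict only with juniors takes the first unblocked heading. Every other agent follows the gradient law of \cite{ZLD} projected onto its cone, plus the small term $\varepsilon a_jv_j$, which is needed only for Theorem~\ref{thm:null}.

The law depends only on the current bearings. It satisfies $\|u_j\|\le C_0k+\beta L_{\rho_j}$, with $C_0$ depending only on $\mc G$ and $p^*$. A \emph{solution} is a locally absolutely continuous curve in $\mc X$ that satisfies \eqref{eq:model} and \eqref{eq:law} a.e. Only $\Sgn$ is set-valued, and the switching is not convexified. Solutions need not be unique, and our statements hold for all of them.

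\subsection{Effects of the cones and of the right-of-way rule}
\begin{lemma}\label{lem:clear}
Along every solution, $\dot p_j\in\mc C_j$ a.e., and for all $i\neq j$,
\begin{equation}\label{eq:hdot}
\dot h_{ij}\ge(\|\dot p_i\|+\|\dot p_j\|)\sin\theta .
\end{equation}
Hence clear pairs stay clear. Moreover, if $h_{ij}(t_0)\ge0$, then $\|z_{ij}(t)\|\ge\|z_{ij}(t_0)\|\sin\theta$ for $t\ge t_0$, whether or not the pair is watched.
\end{lemma}
\begin{IEEEproof}
A passing agent has $\rho_j\ge2$, so $\|\delta_j\|\le\beta L_{\rho_j}\sin\alpha$ and $\dot p_j\in K(w_{jl_j},\alpha)\subseteq\mc C_j$. For a forming agent, $\dot p_j$ is the sum of $k_j\xi_j\in\mc C_j$ and a vector within distance $3\beta$ of $3\beta p_j^*/\sigma$, which also lies in $\mc C_j$. Now \eqref{eq:sep} gives \eqref{eq:hdot}, and thus $\dot z_{ij}\in K(\nu_{ij},\frac\pi2-\theta)$. If $h_{ij}(t_0)\ge0$ and $z_{ij}(t_0)\ne0$, then $\angle(-z_{ij}(t_0),\nu_{ij})\ge\frac\pi2$, and Lemma~\ref{lem:cone} applies with $\psi=\theta$.
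\end{IEEEproof}

It follows that agent $j$ is passing on an initial interval $[0,T_j)$, possibly empty, and is forming afterwards.

\begin{lemma}\label{lem:pass}
Along every solution, the following claims hold.
\begin{itemize}
\item[i.] At almost every time at which $j$ is in conflict with its junior $i$, we have $\dot z_{ij}\in K(w_{jl},\alpha)$ for $l=l_j$, and
\begin{equation}\label{eq:bdot}
\dot b_{ijl}\ge(\cos\alpha-\cos2\alpha)\|\dot z_{ij}\| .
\end{equation}
Here $\dot z_{ij}\ne0$ if $k_j+\beta>0$.
\item[ii.] The index $l_j$ is non-increasing on $[0,T_j)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
i. Since $k_i=0$, we have $\|u_i\|\le\beta L_{\rho_i}$ in both modes. Therefore
\[
\|\dot z_{ij}-u_j\|\le\beta(L_{\rho_i}+2)\le(k_j+\beta L_{\rho_j})\sin\alpha .
\]
Thus $\dot z_{ij}$ lies in the cone, and it is nonzero if $k_j+\beta>0$. Inequality \eqref{eq:bdot} follows from $\frac{d}{dt}\|z_{ij}\|\ge-\|\dot z_{ij}\|$.

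ii. We show by induction on $l$ that $l_j(t_0)=l$ implies $l_j\le l$ on $[t_0,T_j)$. Suppose that $l_j$ is not constant there, and let $t_1=\inf\{t>t_0:l_j(t)\ne l\}$. A junior $i$ in conflict with $j$ at $t_1$ was in conflict throughout $[t_0,t_1]$, so \eqref{eq:bdot} gives $b_{ijl}(t_1)\ge b_{ijl}(t_0)>0$. Clear juniors do not block. Hence $l$ is unblocked at $t_1$ and, by continuity, near $t_1$. So $l_j\le l$ near $t_1$, and there are times $t\ge t_1$ arbitrarily close to $t_1$ with $l_j(t)<l$. This is impossible for $l=0$. For $l>0$, the induction hypothesis gives $l_j<l$ on $(t_1,T_j)$.
\end{IEEEproof}

\subsection{Collision avoidance}
We can now state the first main result.

\begin{theorem}[Global separation]\label{thm:safe}
Consider \eqref{eq:model} under the law \eqref{eq:law}, with any $\beta\ge0$. For every $p(0)\in\mc X$ and every disturbance bounded by $\beta$, the following claims hold.
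\begin{itemize}
\item[i.] Every solution satisfies, for all $(i,j)\in\mc W$ and all $t$,
\begin{equation}\label{eq:main}
\|z_{ij}(t)\|\ge c\,\|z_{ij}(0)\|,\qquad c=6^{-\Delta}\sin\alpha\sin\theta .
\end{equation}
\item[ii.] All watched pairs are clear for $t\ge T_0\triangleq\frac{|\mc W|S_0}{k\sin\theta}$.
\item[iii.] A solution exists, and every solution extends to $[0,\infty)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
i. If the pair is initially clear, Lemma~\ref{lem:clear} suffices. Otherwise, let $i$ be the junior, and write $z=z_{ij}$ and $D_l=\dist(-z,K(w_{jl},\alpha))$. By Lemma~\ref{lem:pass}(ii), the period of conflict consists, up to finitely many instants, of consecutive open intervals on which $l_j$ takes constant, decreasing values.

On an interval with $l_j=l$, the function $D_l$ is non-decreasing by Lemmas~\ref{lem:pass}(i) and~\ref{lem:cone}(ii). At its left endpoint, $\angle(-z,w_{jl})\ge2\alpha$ by continuity, and so
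\begin{equation}\label{eq:D}
D_l\ge\|z\|\sin\alpha .
\end{equation}
Suppose that the preceding interval used the index $l+m$. A rotation through the angle $5m\alpha\le\theta$ carries $K(w_{j,l+m},\alpha)$ onto $K(w_{jl},\alpha)$. It moves $z$ by at most $2\|z\|\sin(5m\alpha/2)\le5m\|z\|\sin\alpha$. At the switching instant, \eqref{eq:D} therefore gives
\[
D_{l+m}\le D_l+5m\|z\|\sin\alpha\le(1+5m)D_l\le6^mD_l .
\]
The index falls by at most $\Delta$ in total. Using \eqref{eq:D} at $t=0$ and $\|z\|\ge D_l$, we obtain $\|z(t)\|\ge6^{-\Delta}\|z(0)\|\sin\alpha$ up to the instant at which the pair becomes clear. Afterwards, Lemma~\ref{lem:clear} costs one more factor $\sin\theta$.

ii. Suppose that some pair is in conflict. Among the seniors of all such pairs, take an agent $j$ of highest rank. It is passing and has $k_j=k$, so $\|\dot p_j\|\ge k$. By \eqref{eq:hdot}, the quantity $\sum_{\mc W}\max\{-h_{ij},0\}$ decreases at a rate of at least $k\sin\theta$ while it is positive. Its initial value is at most $|\mc W|S_0$.

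iii. See Appendix~\ref{app:exist}.
\end{IEEEproof}

\begin{remark}\label{rem:sample}
The bound \eqref{eq:main} does not depend on fast switching. Let each agent evaluate \eqref{eq:law} at its own discrete sampling instants, the first being $t=0$, and hold its input in between. The velocities remain in the cones, so Lemma~\ref{lem:clear} is unchanged. A pair in conflict at time $t$ was in conflict at all earlier samples, so Lemma~\ref{lem:pass}(i) holds for the held inputs. A held heading thus stays unblocked, and the next sampled index is not larger. The proof of \eqref{eq:main} then applies, however long the sampling periods are.
\end{remark}

\begin{remark}\label{rem:latch}
If a passing agent memorizes and keeps the heading it chose at $t=0$, the same proof gives $c=\sin\alpha\sin\theta$. Also, every subgraph of a Laman graph has a vertex of degree at most three. When $\mc W$ is such a graph, the ranks can thus be chosen with $\Delta=3$ for any $n$.
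\end{remark}

\subsection{Stability analysis}
Consider the convex potential
\[
V(p)=\sum_{(i,j)\in\mc E}\big(\|z_{ij}\|-g_{ij}^{*\top}z_{ij}\big)\ge0 .
\]
On $\mc X$, we have $\nabla V=-f$, and $V=0$ exactly when all edges have the desired bearings. Write $x_j=\Pi_j(f_j)$, and let $f,x,\xi$ be the stacked vectors. The next lemma shows that the projection retains a fixed fraction of the gradient, although single blocks $x_j$ may vanish.

\begin{lemma}\label{lem:grad}
There is $H>0$, depending only on $\mc G$ and $p^*$, such that on $\mc X$,
\begin{gather}
\|f\|\le\Big(1+\frac{\|p^*\|}{\sigma}\Big)\|x\|,\label{eq:fx}\\
f^\top\xi\ge\tfrac12\|x\|^2,\qquad\|\xi\|\le5\|x\|,\label{eq:xi}\\
V\le2H^2S\|f\|^2 .\label{eq:PL}
\end{gather}
Moreover, along every solution and for almost all $t\ge T_0$,
\begin{equation}\label{eq:Vdot}
\dot V\le-\tfrac k2\|x\|^2-\beta\|f\| .
\end{equation}
\end{lemma}
\begin{IEEEproof}
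Summing over the edges gives
\[
f^\top p^*=\sum_{(i,j)\in\mc E}\|z_{ij}^*\|(1-g_{ij}^\top g_{ij}^*)\triangleq W\ge0 .
\]
Note that $0\le a_j\le W$ and $\sum_ja_j=2W$. Let $y_j=f_j-x_j$ and $Y=\sum_j\|y_j\|$. The ball of radius $\sigma$ about $p_j^*$ lies in $\mc C_j$, so Moreau's decomposition yields $y_j^\top p_j^*\le-\sigma\|y_j\|$. Therefore
\begin{equation}\label{eq:key}
W+\sigma Y\le x^\top p^*\le\|p^*\|\|x\| .
\end{equation}
As $\|f\|\le\|x\|+Y$, this proves \eqref{eq:fx}. It also gives $4\sigma WY\le\|p^*\|^2\|x\|^2$. Since $f_j^\top x_j=\|x_j\|^2$ and $x_j^\top v_j\ge0$,
\[
f^\top\xi\ge\|x\|^2-\varepsilon WY\ge\tfrac12\|x\|^2 .
\]
Further, $\|\xi\|\le\|x\|+2\varepsilon W\le(1+4\sigma/\|p^*\|)\|x\|\le5\|x\|$.

Next, $V$ vanishes on the polyhedral cone $\mc D$ defined by $P^*_{ij}z_{ij}=0$ and $g_{ij}^{*\top}z_{ij}\ge0$, $(i,j)\in\mc E$. The number $\|P^*_{ij}z_{ij}\|^2+(g_{ij}^{*\top}z_{ij})_-^2$ is the squared distance from $z_{ij}$ to the ray spanned by $g^*_{ij}$. It is at most
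\[
\big\|z_{ij}-\|z_{ij}\|g_{ij}^*\big\|^2=2\|z_{ij}\|\big(\|z_{ij}\|-g_{ij}^{*\top}z_{ij}\big).
\]
Hoffman's bound thus gives $\dist(p,\mc D)\le H\sqrt{2SV}$. By convexity, $V\le\|f\|\dist(p,\mc D)$, and \eqref{eq:PL} follows.

Finally, for $t\ge T_0$ all agents are forming with $k_j=k$. Hence
\[
\dot V=-kf^\top\xi-\frac{3\beta}{\sigma}W-\sum_j\big(2\beta\|f_j\|+f_j^\top\delta_j\big),
\]
which implies \eqref{eq:Vdot}.
\end{IEEEproof}

Together with Theorem~\ref{thm:safe}, the following theorem solves Problem~\ref{prob:1}.

\begin{theorem}[Global convergence]\label{thm:nominal}
Let $\beta=0$. There is a constant $C$, independent of $k$ and $p(0)$, such that every solution from every $p(0)\in\mc X$ satisfies
\begin{equation}\label{eq:exp}
\int_t^\infty\|\dot p\|\,d\tau\le CS_0\exp\Big(-\frac{kt}{CS_0}\Big),\qquad t\ge0 .
\end{equation}
The limit of $p(t)$ belongs to $\mc X$ and has $g_{ij}=g_{ij}^*$ on all edges. If the target is infinitesimally bearing rigid, the limit is a translated and positively scaled copy of $p^*$.
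\end{theorem}
\begin{IEEEproof}
Below, the constants $C_1,C_2,\dots$ do not depend on $k$ or $p(0)$. The speeds are at most $C_0k$, and $kT_0\le C_1S_0$. So the length of the path on $[0,T_0]$, as well as $S(T_0)$ and $V(T_0)$, is at most $C_2S_0$.

For $t\ge T_0$ we have $\dot p=k\xi$. By \eqref{eq:fx} and \eqref{eq:PL}, $\sqrt V\le C_3\sqrt S\|x\|$. As long as $V>0$, inequalities \eqref{eq:Vdot} and \eqref{eq:xi} give
\begin{equation}\label{eq:length}
-\frac{d}{dt}\sqrt V\ge\frac{k\|x\|^2}{4\sqrt V}\ge\frac{k\|x\|}{4C_3\sqrt S}\ge\frac{\|\dot p\|}{20C_3\sqrt S}.
\end{equation}
If $V$ reaches zero, it stays zero and the agents stop. Since $\dot S\le2\|\dot p\|$, we have $\frac d{dt}\sqrt S\le\|\dot p\|/\sqrt S$. Thus $\sqrt S+20C_3\sqrt V$ is non-increasing, and $S\le C_4S_0$ for $t\ge T_0$. It follows from \eqref{eq:Vdot} and \eqref{eq:length} that
\[
\dot V\le-\frac{kV}{2C_3^2C_4S_0},\qquad\int_t^\infty\|\dot p\|\,d\tau\le20C_3\sqrt{C_4S_0V(t)} .
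\]
With the bounds on $[0,T_0]$, this proves \eqref{eq:exp}. The limit lies in $\mc X$ by \eqref{eq:main}, and $V$ vanishes there.
\end{IEEEproof}

\subsection{Agents that are not neighbors}
An unwatched pair with $h_{ij}(0)\ge0$ is already protected by Lemma~\ref{lem:clear}. For the other pairs we have two results.

\begin{theorem}[All pairs, almost every start]\label{thm:null}
Let $\beta=0$ and $\mc W=\mc E$. The set of $p(0)\in\mc X$ from which some solution brings two agents to the same point has Hausdorff dimension at most $dn-d+1$. In particular, it has Lebesgue measure zero.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:null}.
\end{IEEEproof}

Now suppose that two agents detect each other when their distance falls to some $R_0>0$, and track each other's bearing from then on. Take $\rho_i=i$ and $\Delta=n-1$. Let $\mc W(t)$ consist of $\mc E$ and all pairs whose distance has been at most $R_0$ at some time in $[0,t]$. An added pair no longer affects the inputs once it is clear, so tracking may stop then.

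\begin{corollary}[All pairs, every start]\label{cor:range}
With this detection rule, for any $\beta\ge0$ and any pairwise distinct initial positions,
\[
\|z_{ij}(t)\|\ge c^{\,n(n-1)/2}\min\{R_0,\|z_{ij}(0)\|\}
\]
for all $i\ne j$ and $t\ge0$. Theorem~\ref{thm:nominal}, or Theorem~\ref{thm:robust} below if $\beta>0$, applies from the last detection on.
\end{corollary}
\begin{IEEEproof}
The set $\mc W(t)$ only grows, so it has at most $n(n-1)/2$ intervals of constancy. Apply Theorem~\ref{thm:safe} on each of them. A pair is farther apart than $R_0$ before it is added, and it is added either at $t=0$ or at distance $R_0$.
\end{IEEEproof}

\section{Disturbance rejection and its limits}
\label{sec:4}
We first solve Problem~\ref{prob:2}. We then examine three features of the solution: the known bound, the expansion, and the discontinuity.

\subsection{Stability under bounded disturbances}
\begin{theorem}[Finite-time convergence]\label{thm:robust}
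Let $\beta>0$. There is a constant $C$, depending on the design (including $k$ and $\beta$) but not on $p(0)$ or the disturbance, such that every solution from every $p(0)\in\mc X$ satisfies \eqref{eq:main} and
\[
g_{ij}(t)=g_{ij}^*,\qquad\forall(i,j)\in\mc E,\quad t\ge CS_0 .
\]
From then on, $\beta\le\|\dot p_i\|\le(L_1+1)\beta$ a.e., and all distances grow linearly as $t\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $\bar v$ bound the speeds of the agents, so that $S(t)\le S_0+2\bar vt$. For $t\ge T_0$ and $V>0$, inequalities \eqref{eq:Vdot} and \eqref{eq:PL} give
\[
\frac d{dt}\sqrt V\le-\frac{\beta}{2\sqrt2H\sqrt{S_0+2\bar vt}} .
\]
Hence $\sqrt V+\frac{\beta}{2\sqrt2H\bar v}\sqrt{S_0+2\bar vt}$ is non-increasing while $V>0$. Both $T_0$ and $V(T_0)$ are bounded by constant multiples of $S_0$. So $V$ reaches zero by a time $CS_0\ge T_0$, and it stays zero by \eqref{eq:Vdot}.

Afterwards $\xi=0$, and $\dot p_i$ is within $3\beta$ of $3\beta p_i^*/\sigma$. Since $\|p_i^*\|/\sigma\ge1/\sin\theta\ge\sqrt2$, the speed bounds follow. Linear growth follows from them and \eqref{eq:hdot}.
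\end{IEEEproof}

\subsection{Effects of scaling disturbances}
Call a controller \emph{$\beta$-safe} if there is no solution, under a disturbance bounded by $\beta$, along which the distance between two neighbors tends to zero in finite time. Let $\bar p$ be the centroid, $r_i=p_i-\bar p$, and $R=\max_i\|r_i\|$. The next theorem rests on the familiar fact that bearings do not change under scaling, which also underlies the disturbance decomposition of \cite{Trinh}.

\begin{theorem}\label{thm:limits}
Consider any controller whose only measurements are inter-agent bearings. It may be dynamic, adaptive, time-varying or centralized. Let $p$ be one of its disturbance-free solutions in $\mc X$, defined for all $t\ge0$ in claims ii and iii.
\begin{itemize}
\item[i.] If the input is bounded on some interval $[0,T]$, then the controller is not $\beta$-safe for some finite $\beta$.
\item[ii.] If $R$ is bounded and all $\dot r_i\to0$, then the controller is not $\beta$-safe for any $\beta>0$.
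\item[iii.] If the controller is memoryless, time-invariant and $\beta$-safe, then $\limsup_{t\to\infty}R(t)/t\ge\beta$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
i, ii. Given $t_0\ge0$ and $T>0$, let $\lambda=1$ on $[0,t_0]$ and $\lambda=1-(t-t_0)/T$ on $[t_0,t_0+T)$. The curve $q_i=\bar p+\lambda r_i$ has the same bearings as $p$, so the same input is admissible along it. It is thus a solution for the disturbance $\delta_i=\dot q_i-\dot p_i$, which vanishes before $t_0$ and then equals
\[
\delta_i=-r_i/T-(1-\lambda)\dot r_i .
\]
All agents meet at time $t_0+T$. For claim i, take $t_0=0$. For claim ii, take $T$ and $t_0$ large.

iii. Suppose that $R(t)\le bt$ for large $t$, with $0<b<\beta$. Define
\[
\lambda(t)=\exp\Big(-\int_0^t\frac{\beta}{R}\Big),\qquad\tau(t)=\int_0^t\lambda .
\]
Then $\lambda(t)=O(t^{-\beta/b})$, so $\tau(\infty)<\infty$ and $\lambda R\to0$. Set
\[
q_i(\tau(t))=\bar p(0)+\int_0^t\lambda\dot{\bar p}+\lambda(t)r_i(t).
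\]
The configurations $q(\tau(t))$ and $p(t)$ have the same bearings, and hence the same admissible inputs. Moreover, $dq_i/d\tau=\dot p_i-\beta r_i/R$. Thus $q$ is a solution for a disturbance bounded by $\beta$, and all its distances tend to zero at the finite time $\tau(\infty)$. This contradicts $\beta$-safety.
\end{IEEEproof}

\begin{remark}
If the input in claim i is continuous on $[0,T]$, the disturbance constructed above extends to a bounded, uniformly continuous function. Hence some further restriction on the disturbance, such as those in \cite{Trinh}, is unavoidable when its bound is unknown. Claim iii shows that the linear growth in Theorem~\ref{thm:robust} has the optimal order, in both $t$ and $\beta$, among memoryless time-invariant laws.
\end{remark}

\subsection{Smooth bearing-only control laws}
By \eqref{eq:main} and \eqref{eq:exp}, the bearings in Theorem~\ref{thm:nominal} converge uniformly on compact sets of initial configurations. A standard topological argument, as in \cite{Bhat}, shows that a smooth law cannot do this.

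\begin{theorem}\label{thm:smooth}
Let $\beta=0$. No locally Lipschitz memoryless time-invariant law keeps all solutions in $\mc X$ for $t\ge0$ and makes the bearings of the edges converge to the desired ones uniformly on compact subsets of $\mc X$.
\end{theorem}
\begin{IEEEproof}
For a unit vector $y$, start from $p_i(0)=iy$. Fix an edge $(i,j)$ with $i<j$, so that $g_{ij}(0)=y$. Under such a law, $(t,y)\mapsto g_{ij}(t)$ is a homotopy from the identity of the unit sphere to a map that, for large $t$, omits $-g^*_{ij}$. The latter map is null-homotopic, and the identity is not.
\end{IEEEproof}

\section{Examples}
\label{sec:5}
Both examples are computed directly from the formulas above.

\subsection{Example 1: A reversed pair}
Let $p_1^*=(-1,1)$, $p_2^*=(1,1)$, $\rho_i=i$, $\Delta=1$, $k=1$ and $\beta=0$. Then $\theta=\pi/8$ and $\nu_{12}=(1,0)$, and we may take $w_{20}$ at polar angle $3\pi/16$. Start from $p_1=(0,0)$ and $p_2=(-1,0)$, where $g_{12}=-g_{12}^*$. This configuration is an equilibrium of the law of \cite{ZZ}, and the gradient law $u_i=f_i$ leads to a collision at $t=1/4$.

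Under \eqref{eq:law}, agent 1 waits while agent 2 passes it at distance $\sin(3\pi/16)\approx0.56$. The pair becomes clear at distance $\tan(3\pi/16)\approx0.67$. By Lemma~\ref{lem:clear}, the distance then stays above $0.25$ while the bearing converges.

\subsection{Example 2: A hexagon}
The regular hexagon simulated in \cite{Trinh} has all edges except its three long diagonals. Center it at the origin, and give opposite agents equal ranks in $\{1,2,3\}$. Then $\theta=\pi/12$, $\Delta=4$ and $\alpha=\pi/240$. This gives $c\approx2.6\cdot10^{-6}$, or $c\approx3.4\cdot10^{-3}$ with the memorized heading of Remark~\ref{rem:latch}. For $\beta=0$, any speed limit can be met by the choice of $k$. For $\beta>0$, the largest gain is $L_3\approx9\cdot10^4$, so the design is practical only for very small disturbances.

\section{Conclusions}
\label{sec:6}
This paper has shown that the no-collision assumption can be removed from leaderless bearing-only control of single integrators on undirected graphs. A memoryless switching law keeps neighbors separated by a fixed fraction of their initial distance, and achieves the desired bearings from every initial configuration with distinct neighbors. It does so also under disturbances of known bound, at the price of an expansion that no safe memoryless time-invariant law can avoid. The best separation factor, the smallest ratio of speed to disturbance that permits global safety, and the effect of measurement errors remain open.

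\begin{thebibliography}{99}
\bibitem{Oh} K.-K. Oh, M.-C. Park, and H.-S. Ahn, ``A survey of multi-agent formation control,'' \emph{Automatica}, vol.~53, pp.~424--440, 2015.
\bibitem{ZZ} S. Zhao and D. Zelazo, ``Bearing rigidity and almost global bearing-only formation stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~5, pp.~1255--1268, 2016.
\bibitem{ZLD} S. Zhao, Z. Li, and Z. Ding, ``Bearing-only formation tracking control of multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~11, pp.~4541--4554, 2019.
\bibitem{Nguyen} T. T. Nguyen et al., ``Bearing-constrained leader-follower formation of single-integrators with disturbance rejection: Adaptive variable-structure approaches,'' arXiv:2305.19353, 2023.
\bibitem{Cheng} H. Cheng, M. Guay, S. Wang, and Y. Che, ``Collision-free bearing-driven formation tracking for Euler-Lagrange systems,'' arXiv:2508.09908, 2025.
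\bibitem{Song} Z. Song, L. Liu, and G. Feng, ``Singular configuration analysis and rigidity margin acquisition for bearing-only formation tracking,'' arXiv:2612.07041, 2026.
\bibitem{Trinh} M. H. Trinh, C. Nguyen, Q. V. Tran, and T. V. Pham, ``Adaptive stabilization of a leaderless bearing-constrained formation with disturbances,'' arXiv:2609.06355, 2026.
\bibitem{Tron} R. Tron, J. Thomas, G. Loianno, K. Daniilidis, and V. Kumar, ``Bearing-only formation control with auxiliary distance measurements, leaders, and collision avoidance,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016, pp.~1806--1813.
\bibitem{Mehdifar} F. Mehdifar, C. Bechlioulis, J. Hendrickx, and D. Dimarogonas, ``2-D directed formation control based on bipolar coordinates,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~7, pp.~4175--4190, 2023.
\bibitem{Bautista} J. Bautista Villar, J. Zhao, N. Ryzhov Rando, and H. Garc\'ia de Marina, ``Planar formation control on trees is convex in lifted coordinates,'' arXiv:2612.21932, 2026.
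\bibitem{ZDSB} S. Zhao, D. V. Dimarogonas, Z. Sun, and D. Bauso, ``A general approach to coordination control of mobile agents with motion constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~5, pp.~1509--1516, 2018.
\bibitem{Cortes} J. Cort\'es, ``Finite-time convergent gradient flows with applications to network consensus,'' \emph{Automatica}, vol.~42, no.~11, pp.~1993--2000, 2006.
\bibitem{Erdmann} M. Erdmann and T. Lozano-P\'erez, ``On multiple moving objects,'' \emph{Algorithmica}, vol.~2, pp.~477--521, 1987.
\bibitem{Fiorini} P. Fiorini and Z. Shiller, ``Motion planning in dynamic environments using velocity obstacles,'' \emph{Int. J. Robot. Res.}, vol.~17, no.~7, pp.~760--772, 1998.
\bibitem{Ancona} F. Ancona and A. Bressan, ``Patchy vector fields and asymptotic stabilization,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, pp.~445--471, 1999.
\bibitem{Moreau} J.-J. Moreau, ``D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires,'' \emph{C. R. Acad. Sci. Paris}, vol.~255, pp.~238--240, 1962.
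\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, no.~4, pp.~263--265, 1952.
\bibitem{Bhat} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol.~39, no.~1, pp.~63--70, 2000.
\bibitem{Filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:safe}(iii)}
\label{app:exist}
Let $p(t_0)=q\in\mc X$. Freeze the mode and the gain $k_j$ of every agent at their values at $q$. Give each passing agent $j$ the smallest index $l$ such that $b_{ijl}(q)\ge0$ for all its juniors $i$. The right-hand side of the frozen system is the sum of the measurable disturbance and a bounded upper semicontinuous map with nonempty compact convex values. Such an inclusion has a local solution \cite[\S7]{Filippov}. We check that it solves \eqref{eq:law} for a short time.

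The computations in Lemmas~\ref{lem:clear} and~\ref{lem:pass}(i) use only the form of the inputs, so they apply to the frozen system. Thus clear pairs stay clear, while conflicts persist for a short time by continuity. The frozen modes and gains are therefore correct.

Consider a passing agent $j$ with frozen index $l$. If $k_j+\beta=0$, its input is zero for every heading. Otherwise, $b_{ijl}$ is strictly increasing for each junior $i$ in conflict with $j$, so $l$ is unblocked for $t>t_0$. Each smaller index $l'$ has $b_{ijl'}(q)<0$ for some junior $i$, and remains blocked for a short time. Hence $l_j=l$ just after $t_0$, as required.

A solution on a bounded interval $[0,T)$ has bounded velocity, so it has a limit at $T$. This limit lies in $\mc X$ by \eqref{eq:main}, and the construction above continues the solution. Every maximal solution is therefore defined on $[0,\infty)$.

\section{Proof of Theorem~\ref{thm:null}}
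\label{app:null}
A \emph{regime} consists of the set of pairs in conflict and the indices $l_j$ of the passing agents with $k_j=k$. There are finitely many regimes. As $\beta=0$, each regime $\omega$ defines a locally Lipschitz vector field $F_\omega$ on $\mc X$, with local flow $\Phi^\omega_t$. By Lemmas~\ref{lem:clear} and~\ref{lem:pass}, every solution has finitely many times $0=t_0<t_1<\cdots$ such that its regime is a constant $\omega_s$ on $(t_s,t_{s+1})$, with $\omega_s\ne\omega_{s-1}$ and the last interval unbounded.

\emph{Step 1: Every switching surface is left transversally.} We claim that for each $s\ge1$, one of the smooth functions $h_{ij}$ or $b_{ijl}$, denoted by $\varphi_s$, satisfies
\begin{equation}\label{eq:trans}
\varphi_s=0,\qquad\nabla\varphi_s^\top F_{\omega_s}>0
\end{equation}
at $p(t_s)$.

Suppose first that a junior $i$ and its senior $j$ become clear at $t_s$, so that $h_{ij}(t_s)=0$. Agent $i$ was at rest before $t_s$, so agent $j$ was moving in the regime $\omega_{s-1}$. Thus $k_j=k$ in $\omega_{s-1}$, and hence in $\omega_s$. The $j$th block of $F_{\omega_s}$ at $p(t_s)$ is $kw_{jl_j}$ or $k\xi_j$. We have $g_{ij}\ne g^*_{ij}$ there, because $\nu_{ij}^\top g_{ij}=0<\nu_{ij}^\top g^*_{ij}$. As $(i,j)\in\mc E$, this gives $v_j^\top\xi_j\ge\varepsilon a_j>0$. The block is nonzero in both cases, and \eqref{eq:sep} yields \eqref{eq:trans} with $\varphi_s=h_{ij}$.

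Otherwise, the conflicts are unchanged and some moving agent $j$ lowers its index to $l$. This index is blocked just before $t_s$ and unblocked just after, so $b_{ijl}(t_s)=0$ for some junior $i$. That junior is in conflict with $j$ near $t_s$, and \eqref{eq:bdot} yields \eqref{eq:trans} with $\varphi_s=b_{ijl}$.

\emph{Step 2: Flowing back to such a surface does not raise dimension.} Let $\Sigma$ be the set where \eqref{eq:trans} holds for a given function $\varphi$ and a given regime with flow $\Phi$. Take $(q,t)$ and $(q',t')$ in a small neighborhood of a point of $\Sigma\times\R$ at which the flow is defined, and let $e=\|\Phi_{t-t'}(q)-q'\|$. Below, $C$ denotes local constants.

The backward flow is Lipschitz, so $e\le C\|\Phi_t(q)-\Phi_{t'}(q')\|$. Transversality and $\varphi(q)=0$ give $|t-t'|\le C|\varphi(\Phi_{t-t'}(q))|$. Since $\varphi(q')=0$, this implies $|t-t'|\le Ce$. Finally, $\|q-q'\|\le e+C|t-t'|$. Thus $q$ is a Lipschitz function of $\Phi_t(q)$ on this neighborhood.

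Countably many such neighborhoods suffice, and Lipschitz maps do not raise Hausdorff dimension. Hence, for any $Z\subseteq\mc X$,
\[
\dim\{q\in\Sigma:\ \Phi_t(q)\in Z\text{ for some }t\}\le\dim Z .
\]

\emph{Step 3: Conclusion.} The set of configurations in which two agents coincide has dimension $dn-d$. Fix the sequence $\omega_0,\varphi_1,\omega_1,\dots,\varphi_m,\omega_m$ that a solution follows until it reaches this set. Applying Step~2 for $s=m,\dots,1$, we find a set $Z_1$ of dimension at most $dn-d$, depending only on this sequence, that is reached from $p(0)$ by the flow $\Phi^{\omega_0}$. So $p(0)$ lies in the image of a subset of $Z_1\times\R$ under the locally Lipschitz map $(q,t)\mapsto\Phi^{\omega_0}_{-t}(q)$. This image has dimension at most $dn-d+1$, which is less than $dn$. There are only countably many sequences, and the theorem follows.

\end{document}
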